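\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\Is}{\mathcal{I}_s}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tm}{T_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Sharp growth conditions for bootstrap calibration\\ of a multiscale test for covariance breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Avanesov's multiscale test for a break in the covariance matrix of $N$ independent sub-Gaussian vectors in $\R^p$. Its bootstrap calibration is known to be valid when the narrowest window and the calibration sample are much longer than $\log^8(pN)$ times the number of window sizes. It was conjectured that the exponent cannot go below five. We remove the dependence on the number of window sizes and lower the exponent to two, subject to a second condition which is automatic unless both $p$ and $N$ are exponentially large in a power of the window size. Examples show that the exponent two and the order of growth in the second condition are both optimal. No sparsity, correlation gap or symmetry is assumed.
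\end{abstract}

\section{Introduction}

A break in the covariance structure of a data stream can be detected by comparing the empirical covariance matrices of two adjacent moving windows. Narrow windows locate the break precisely and wide ones are more sensitive, so it is natural to use many window sizes at once. Avanesov \cite{A} proposed such a test and calibrated it by a bootstrap; see also \cite{AB}. Write $\ell=\log(pN)$, where $p$ is the dimension and $N$ is the sample size. Theorem~1 of \cite{A} states that the level is asymptotically exact if
\[
|\n|\,\ell^8=o(\min\{n_-,s\}),
\]
where $\n$ is the set of window sizes, $n_-=\min\n$, and $s$ is the size of the calibration sample. That paper conjectures that $\ell^5\ll\min\{n_-,s\}$ is indispensable, and argues that a proof by Gaussian approximation cannot get below $\ell^3$.

The general theory has since advanced. For a sum of $n$ vectors in $\R^d$, the requirement $\log^7d\ll n$ of \cite{CCK} was reduced to $\log^5d\ll n$ in \cite{DZ,CCKK22}. Faster rates under arbitrary covariance were obtained in \cite{GZ,LM,CCKKa}. In particular, \cite{CCKKa} proves Gaussian approximation for bounded summands when $\log^3d\ll n$, and shows that this is sharp even for symmetric summands. For sub-exponential summands, such as the products considered here, it requires $\log^3d\,\log^2n\ll n$. Relative errors and the multiplier bootstrap are treated in \cite{CC}, within the same cubic range. The result closest to ours is \cite{CCKKb}. It reaches $\log^2d\ll n$ for Gaussian approximation if all correlations stay away from one and the aggregate mixed third moments (nearly) cancel. Neither property holds for a scan. Neighbouring windows have correlation $1-3/(2n)$, entries of a covariance matrix may be perfectly correlated, and third moments involving overlapping windows do not cancel.

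We keep the procedure of \cite{A} unchanged. Our contribution is a validity result which
\begin{itemize}
\item allows an arbitrary set of window sizes;
\item requires only $\ell^2=o(\min\{n_-,s\})$ when $\min\{p,N\}\le\exp(n_-^{1/4})$;
\item requires only $\ell^3/\log^2\ell=o(\min\{n_-,s\})$ in all cases, which disproves the conjecture;
\item comes with examples showing that both orders are optimal.
\end{itemize}

The setup is as follows. We observe independent centered vectors $X_1,\dots,X_N\in\R^p$ and test whether they share one covariance matrix. As in \cite{A}, the level is studied for i.i.d.\ data. Section~\ref{proc} recalls the procedure, Section~\ref{valid} presents the validity result and its optimality, and Section~\ref{sens} gives the consequence for sensitivity. The proofs are in the Supplementary Materials.

\section{The testing procedure}\label{proc}

\subsection{Definition of the test statistics}

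Let $\n\subset\mathbb N$ satisfy $2\max\n<N$, and let $\Is\subseteq\{1,\dots,N\}$ be a deterministic set of $s$ indices. Let $X$ have the common law of the observations in $\Is$. Put $\Sigma=\E XX^T$ and $\sigma_{jk}^2=\Var(X_jX_k)$. Define $Z_i\in\R^d$, $d=p^2$, by
\[
Z_{ia}=(X_{ij}X_{ik}-\Sigma_{jk})/\sigma_{jk},\qquad a=(j,k).
\]
A \emph{window} is a pair $w=(n,t)$ with $t\in\mathbb T_n=\{n+1,\dots,N-n+1\}$. Its weights and the test statistics are
\[
e_{wi}=\frac{\one\{t-n\le i<t\}-\one\{t\le i<t+n\}}{\sqrt{2n}},\qquad
B_n=\max_{t\in\mathbb T_n}\Big\|\sum_ie_{(n,t)i}Z_i\Big\|_\infty .
\]
The weights sum to zero, so $B_n$ does not involve $\Sigma$.

\subsection{Decision rule and bootstrap calibration scheme}

Let $\bar Z$ be the average of the $Z_k$ over $\Is$. Put $Z_i^\flat=\varepsilon_i(Z_{I_i}-\bar Z)$ for $i\le N$, where the $I_i$ are uniform on $\Is$, the $\varepsilon_i$ are fair signs, and all are independent. Let $B_n^\flat$ be $B_n$ computed from the $Z_i^\flat$, and let $\PP^\flat$ denote probability given the data. For a fixed level $\alpha\in(0,1)$ set
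\[
z_n^\flat(u)=\inf\{z:\PP^\flat(B_n^\flat>z)\le u\},\qquad
\alpha^*=\sup\{u:\PP^\flat(\exists n\in\n:B_n^\flat>z_n^\flat(u))\le\alpha\}.
\]
The test rejects if $B_n>x_n^\flat(\alpha):=z_n^\flat(\alpha^*)$ for some $n\in\n$.

\section{Bootstrap validity result}\label{valid}

Limits are taken as $N\to\infty$. The quantities $p$, $\n$, $\Is$ and the law of the data may depend on $N$.

\begin{assumption}\label{ass}
For fixed $L,\sigma_0>0$, we have $\E\exp((v^TX_i)^2/L^2)\le2$ for all $i$ and all unit vectors $v$, and $\min_{j,k}\sigma_{jk}\ge\sigma_0$.
\end{assumption}

The first part is Assumption~1 of \cite{A}. The second is implicit there, since the remainder terms of \cite{A} grow with $\max\sigma_{jk}^{-1}$. Put
\[
m=\log\min\{p,N\},\qquad r=\frac{s}{\sqrt{n_-\ell}},\qquad
\Gamma=\sqrt{\frac{n_-}{\ell}}\,\log(1+r)=\frac s\ell\cdot\frac{\log(1+r)}r .
\]

\begin{theorem}\label{main}
Let $X_1,\dots,X_N$ be i.i.d.\ and satisfy Assumption~\ref{ass}. Suppose that
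\begin{align}
\ell^2&=o(\min\{n_-,s\}),\label{c1}\\
m&=o(\Gamma).\label{c2}
\end{align}
Then, whatever the number of window sizes,
\[
\PP\{\forall n\in\n:B_n\le x_n^\flat(\alpha)\}\to1-\alpha .
\]
\end{theorem}

We have $\Gamma\ge\frac12\min\{\sqrt{n_-/\ell},\,s/\ell\}$. Also, $\Gamma$ increases in $n_-$ and in $s$, and it equals $\sqrt{k/\ell}\log(1+\sqrt{k/\ell})$ at $n_-=s=k$. This gives two simple sufficient conditions.

\begin{corollary}\label{cor}
Conditions \eqref{c1} and \eqref{c2} hold in each of the following cases:
\begin{itemize}
\item[(a)] $\ell^2=o(\min\{n_-,s\})$ and $m=O(n_-^{1/4})$, for instance with $N$ polynomial in $n_-$;
\item[(b)] $\ell^3/\log^2\ell=o(\min\{n_-,s\})$.
\end{itemize}
\end{corollary}

The two conditions exclude two different failures of the test.

\begin{theorem}\label{lower}
Let the data be i.i.d.\ and let $\n=\{n\}$.
\begin{itemize}
\item[(i)] Let $X_1$ be a vector of independent fair signs multiplied by an independent Bernoulli$(1/4)$ variable. For every $\gamma<1/2$ there is $A=A(\alpha,\gamma)$ with the following property. If $\ell^2=o(n)$, $n\le\sqrt{pN}$, $\ell=o(s)$ and $s\le\ell^2/A$, then the rejection probability is eventually at least $\gamma$.
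\item[(ii)] Let $X_1\sim\mathcal N(0,I_p)$. If \eqref{c1} holds and $\Gamma=o(m)$, then the rejection probability tends to zero.
\end{itemize}
\end{theorem}

\begin{remark}
By (i), $o$ cannot be replaced by $O$ in \eqref{c1}, even when $n$ and $N$ are powers of $\ell$ and \eqref{c2} holds. By (ii), $\Gamma$ is the critical order for $m$. In particular, the calibration fails if $\log p\asymp\log N$ and $\ell^2\ll n=s\ll\ell^3/\log^2\ell$. So the order in Corollary~\ref{cor}(b) is optimal among conditions involving only $\ell$ and $\min\{n_-,s\}$.

Example (i) violates \eqref{c1} through $s$. We do not claim that $\ell^2=o(n_-)$ is necessary when $s$ is much larger, and we give no rate of convergence. As in the proofs of \cite{A}, the scaling uses the population values $\sigma_{jk}$.
\end{remark}

\paragraph{Proof discussion}
Sub-Gaussianity in all directions forces the $p^2$ products $X_jX_k$ to be weakly dependent on average (Lemma~\ref{mom}). Therefore, on a suitable net of windows, the union bound is correct up to a constant. This permits smoothing at a width of order $\ell^{-1/2}$, where the fourth-order Lindeberg error is $\ell^2/n_-$. The third-order term nearly cancels for nearby windows, and distant windows rarely contribute to it together. All errors are relative to the rejection probability, which removes the factor $|\n|$. Condition \eqref{c2} prevents one large observation from being resampled too often within a window.

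Several tools are borrowed. Lindeberg's method with a smooth maximum follows \cite{Ch,CCK}, and the logistic smoother is also used in \cite{GZ,CCKKa}. The grid spacing and the normal comparison bound are standard in extreme value theory \cite{LLR}. Lemma~\ref{naz} is Nazarov's argument \cite{Naz}. Enclosing random thresholds between deterministic ones follows \cite{SW,A}.

\paragraph{Online setting}
The proof uses no relation between the calibration sample and the monitored sample other than their common law and $s\le N$. Hence Theorem~\ref{main} also controls the probability of a false alarm among $N$ observations when the thresholds are computed beforehand from a separate sample.

\section{Sensitivity result}\label{sens}

Let the observations be i.i.d.\ up to time $\tau$ and i.i.d.\ after it. Let $\Delta$ be the largest absolute entry of the difference between the two covariance matrices.

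\begin{theorem}\label{power}
Let Assumption~\ref{ass}, \eqref{c1} and \eqref{c2} hold, and let $\Is\subseteq\{1,\dots,\tau\}$. If some $n\in\n$ satisfies $n\le\min\{\tau,N-\tau\}$ and $n\Delta^2\ge64L^4\ell$, then the test rejects with probability tending to one.
\end{theorem}

Thus the sensitivity guarantee of \cite[Theorem~2]{A} extends to the whole range of Theorem~\ref{main}.

\begin{thebibliography}{99}\small
\bibitem{A} V. Avanesov. Structural break analysis in high-dimensional covariance structure. arXiv:1803.00508, 2018.
\bibitem{AB} V. Avanesov, N. Buzun. Change-point detection in high-dimensional covariance structure. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{Ch} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CC} V. Chernozhukov, D. Chetverikov. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551, 2026.
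\bibitem{CCK} V. Chernozhukov, D. Chetverikov, K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem{CCKK22} V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2022.
\bibitem{CCKKa} V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
\bibitem{CCKKb} V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623, 2026.
\bibitem{DZ} H. Deng, C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 2020.
\bibitem{GZ} Z. Gao, W. Zhang. Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221, 2026.
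\bibitem{LLR} M. R. Leadbetter, G. Lindgren, H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{LM} M. E. Lopes, R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.
\bibitem{Naz} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 2003.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{SW} V. Spokoiny, N. Willrich. Bootstrap tuning in Gaussian ordered model selection. \emph{Ann. Statist.} 47, 2019.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Notation}

Throughout, Assumption~\ref{ass} holds and $\ell^2=o(n_-)$. Let $\bar\Phi$ be the standard normal tail. Fix $\bar\alpha\in(0,1)$ and define $x_0>0$ by $2\bar\Phi(x_0)=\bar\alpha$. Positive constants $C,c$ depend only on $L,\sigma_0,\bar\alpha$. Constants $C'$ may also depend on the parameters $\delta,\omega,\epsilon$ introduced below, which stay fixed as $N\to\infty$. All estimates hold for large $N$, uniformly in the thresholds. We use freely that $\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge x_0/2$.

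Choose $K=K(L,\sigma_0)\ge1$ such that $\E e^{2|Z_{1a}|/K}\le2$ for all $a$. Put $R=\E Z_1Z_1^T$ and $\mu_{aa'a''}=\E Z_{1a}Z_{1a'}Z_{1a''}$. A real variable $Y$ is \emph{regular} if $\E Y=0$, $\Var Y\ge1/2$ and $\E e^{|Y|/K}\le2e^4$.

\paragraph{Thresholds}
For i.i.d.\ \emph{inputs} $Y_i\in\R^d$ put $M_{wa}=\sum_ie_{wi}Y_{ia}$. Let $x=(x_n)_{n\in\n'}$ be thresholds indexed by a nonempty set $\n'\subseteq\n$, and write $x_w=x_n$ for $w=(n,t)$. Let $\mathcal R$ be the event that $|M_{wa}|>x_w$ for some $a$ and some window with size in $\n'$. Denote its probability by $P(x)$, $P^\flat(x)$ or $Q(x)$ when the inputs are $Z_i$, $Z_i^\flat$ or $\mathcal N(0,R)$ vectors, respectively. In the last case we write $\PP^G$ and $\E^G$. Call $x$ \emph{admissible} if $\max x_n\le3\sqrt\ell$ and $Q(x)\le\bar\alpha$. This forces $\min x_n\ge x_0$.

For $\n'=\{n\}$ write $Q_n$ for $Q$. This function is continuous and strictly decreasing on $[0,\infty)$. Put
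\[
z_n(u)=Q_n^{-1}(u),\qquad z(u)=(z_n(u))_{n\in\n},\qquad H(u)=Q(z(u)).
\]
Then $H$ is continuous and nondecreasing, and $u\le H(u)\le Nu$. Since $Q_n(z)\le dNe^{-z^2/2}$, we have $z_n(u)^2\le6\ell$ for $u\ge N^{-2}$.

\paragraph{The net}
Let $x$ be admissible and let $0<\delta\le\delta_0:=\min\{1,x_0^2\}/12$. Put $h_n=\lfloor\delta n/x_n^2\rfloor$, so that $h_n\ge\delta n/(2x_n^2)$. Select a size $n\in\n'$ with the least threshold, discard all $n'$ with $|n'-n|\le h_n$, and repeat with the remaining sizes. The net $\W$ consists of the windows $(n,t)$ with $n$ selected and $t\in\{n+1,n+1+h_n,\dots\}\cap\mathbb T_n$.

The \emph{cell} of $(n,t)\in\W$ consists of the windows $(n',t')$ with $|n'-n|\le h_n$ and $|t'-t|\le2h_n$. Every window $w'$ with size in $\n'$ lies in the cell of some $w\in\W$ with $x_w\le x_{w'}$. A selected size $n$ carries at least $\max\{1,N/n-2\}\ge N/(3n)$ net points, so
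\begin{equation}\label{Lam}
\Lambda:=d\sum_{w\in\W}\bar\Phi(x_w)\ge\frac{dN}{3n}\bar\Phi(x_n).
\end{equation}
For an index $\iota=(w,a,\pm)$ with $w\in\W$ put
\[
T_\iota=x_w(\pm M_{wa}-x_w),\qquad T_\iota^*=\max_{w'\in\,\mathrm{cell}(w)}x_w(\pm M_{w'a}-x_w),\qquad\Tm=\max_\iota T_\iota .
\]
Then $\{\Tm>0\}\subseteq\mathcal R\subseteq\bigcup_\iota\{T_\iota^*>0\}$. We write $\iota'=(w',a',\pm)$, $w'=(n',t')$, and so on. Also put
\[
\rho_{ww'}=\sum_ie_{wi}e_{w'i},\qquad\chi_{ww'w''}=\sum_ie_{wi}e_{w'i}e_{w''i},\qquad
\dist(w,w')=\frac{|t-t'|+|n-n'|}{\max\{n,n'\}} .
\]

\paragraph{Smoothing}
For $\omega\ge2$ define
\[
\pi_\iota(y)=\frac{e^{y_\iota}}{1+\sum_{\iota'}e^{y_{\iota'}}},\quad F=\sum_\iota\pi_\iota,\quad\pi_0=1-F,\quad
\psi(u)=\frac{e^u}{1+e^u},\quad V_a=\sum_{w\in\W,\,\pm}\psi(\omega T_{(w,a,\pm)}).
\]
For small $\epsilon>0$, let $F_-$ and $F_+$ be the values of $F$ at $y_\iota=\omega(T_\iota+\varsigma)$ with $\varsigma=-\epsilon$ and $\varsigma=2\epsilon$, respectively. At these points $\pi_\iota\le C'\psi(\omega T_\iota)$, so $F_\pm\le C'\sum_aV_a$.

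\section{Proof of the bootstrap validity result}

\begin{theorem}\label{rel}
For i.i.d.\ data there is a sequence $\eta_N\to0$ such that $|P(x)-Q(x)|\le\eta_NQ(x)$ for all admissible $x$. If \eqref{c1} and \eqref{c2} hold, then in addition, with probability tending to one,
\[
|P^\flat(x)-Q(x)|\le\eta_N\big(Q(x)+N^{-2}\big)\quad\text{for all admissible $x$ simultaneously.}
\]
\end{theorem}

\paragraph{Proof sketch}
\begin{enumerate}
\item The rejection probability lies between $\E F_-$ and $\E F_+$, up to a small multiple of $\Lambda$ (Section~\ref{sim}).
\item Replacing the real or the bootstrap inputs by Gaussian ones changes $\E F_\pm$ by $o(\Lambda)$ (Sections~\ref{real} and~\ref{boot}).
\item We have $\Lambda\le C\delta^{-2}Q(x)$ (Lemma~\ref{var}). Together with steps 1 and 2 this gives Theorem~\ref{rel}.
\item The random thresholds are enclosed between Gaussian quantiles, as follows.
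\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\bar\alpha=(1+\alpha)/2$ and $0<\eta<\min\{\alpha,1-\alpha\}/2$. Choose $u_\pm$ with $H(u_\pm)=\alpha\pm\eta$. Then $u_-\ge\alpha/(2N)$ and $u_+\le\alpha+\eta$. By Lemma~\ref{sand}, for any fixed $\kappa>1$ close enough to one, $z(u)$ is admissible for all $u\in[u_-/\kappa^2,\kappa^2u_+]$.

Work on the event of Theorem~\ref{rel}. Applying it to single sizes gives
\[
z_n(\kappa u)\le z_n^\flat(u)\le z_n(u/\kappa)\qquad\text{for all }n\in\n,\ u\in[u_-/\kappa,\kappa u_+].
\]
Applying it to the whole of $\n$ then gives
\[
P^\flat(z^\flat(u_-/\kappa))\le P^\flat(z(u_-))<\alpha<P^\flat(z(u_+))\le P^\flat(z^\flat(\kappa u_+)).
\]
Hence $u_-/\kappa\le\alpha^*\le\kappa u_+$, and
\begin{equation}\label{encl}
z_n(\kappa^2u_+)\le x_n^\flat(\alpha)\le z_n(u_-/\kappa^2)\le3\sqrt\ell\qquad\text{for all }n\in\n.
\end{equation}
These bounds are deterministic. By the first part of Theorem~\ref{rel} and Lemma~\ref{sand}, the rejection probability lies between $\kappa^{-2C}(\alpha-\eta)-o(1)$ and $\kappa^{2C}(\alpha+\eta)+o(1)$. Let $\kappa\downarrow1$ and then $\eta\downarrow0$.
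\end{proof}

\section{Proofs of the optimality and sensitivity results}

\begin{proof}[Proof of Theorem~\ref{lower}(i)]
Fix $\bar\alpha\in(0,1)$ with $\bar\alpha>\gamma+1/2$, and take $z=z_n(\bar\alpha)$ and $\delta=\delta_0$. Theorem~\ref{rel} gives $\PP(B_n>z)\to\bar\alpha$. Lemma~\ref{var} gives $\Lambda\le C$. Since $dN/n\ge e^{\ell/2}$, \eqref{Lam} implies $z^2\ge\ell/2$.

Let $\bar\xi$ be the average of the Bernoulli factors over $\Is$. The bootstrap variance of coordinate $a$ is $4\bar\xi-\bar Z_a^2$ off the diagonal and $\frac{16}3\bar\xi(1-\bar\xi)$ on it. Since $|Z_{ia}|\le2$ and $\ell=o(s)$, Hoeffding's inequality shows that all bootstrap coordinates are regular with probability tending to one. If moreover $\bar\xi\le1/4-b/\ell$, then all the variances are at most $1-2b/\ell$, and Lemma~\ref{cell}(b) gives
\[
\PP^\flat(B_n^\flat>z)\le C\Lambda e^{-bz^2/\ell}\le Ce^{-b/2}.
\]
Fix $b$ so that the right side is at most $\alpha$. For a single size $\alpha^*\ge\alpha$, so then $x_n^\flat(\alpha)\le z$. By the central limit theorem for $\bar\xi$, the rejection probability is at least $\bar\alpha+\bar\Phi(4b/\sqrt{3A})-1-o(1)$. This exceeds $\gamma$ when $A$ is large.
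\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
By \eqref{c1}, $\sqrt\ell\ll\Gamma\ll m\le\ell\ll s/\ell$. The two formulas for $\Gamma$ give $r\to\infty$ and $\sqrt{n/\ell}\le m$. Hence $n\le\ell^3$ and $r\ge\ell/m\ge\ell/\log p$. Also there are at least $\sqrt N$ windows with disjoint supports.

Fix $k\in\Is$. With probability tending to one, $\|\bar Z\|_\infty\le1$, $\max_i\|Z_i\|_\infty\le C\ell$, and $Z_{ka}-\bar Z_a\ge\log p$ for some diagonal coordinate $a$. The last claim holds because $\max_jX_{kj}^2/(2\log p)\to1$ in probability. Condition on such data.

Put $J=\lceil6\sqrt{n\ell}/\log p\rceil$. Then $J\le n$ and $1\le Js/n\le7r^2$. Split the support of a window $w$ into $J$ groups of at least $n/J$ positions. With probability at least $(n/(4Js))^J$, each group contains a draw of $k$ and its first such draw has $e_{wi}\varepsilon_i>0$. Given this, the sum of the other terms of $M_{wa}$ is symmetric. Therefore
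\[
\PP^\flat(M_{wa}>4\sqrt\ell)\ge\tfrac12(28r^2)^{-J}\ge\tfrac12\exp(-C\ell\Gamma/\log p)=N^{-o(1)},
\]
where we used $\ell m\le2\log p\log N$. Disjoint windows are independent, so $\PP^\flat(B_n^\flat>4\sqrt\ell)\to1$.

Zero is a possible value of $B_n^\flat$, and changing one draw changes $B_n^\flat$ by at most $C\ell/\sqrt n=o(1)$. So its law has an atom $z\in(3\sqrt\ell,4\sqrt\ell]$. For $u=\PP^\flat(B_n^\flat>z)>\alpha$ we have $z_n^\flat(u)=z$. Hence $\alpha^*\le u$ and $x_n^\flat(\alpha)\ge z$. Finally, $\PP(B_n>3\sqrt\ell)\to0$ by the first part of Theorem~\ref{rel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
The thresholds depend only on observations before the break, so \eqref{encl} holds with probability tending to one. Take $w=(n,\tau+1)$ and an entry $a$ attaining $\Delta$. Since $\E X_{ij}^4\le2L^4$, we have $|\E M_{wa}|\ge\sqrt n\Delta/(2L^2)\ge4\sqrt\ell$ and $\Var M_{wa}\le C$. Chebyshev's inequality completes the proof.
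\end{proof}

\section{Sandwiching lemma}

\begin{lemma}\label{sand}
If $N^{-2}\le u\le\kappa u\le\bar\alpha$, then $H(\kappa u)\le\kappa^CH(u)$.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{cell}(b) and~\ref{var} to a single size with $\delta=\delta_0$. For admissible $z$ they give
\[
Q_n(z)\asymp d\,(1+|\mathbb T_n|z^2/n)\,\bar\Phi(z).
\]
Gaussian measures are log-concave \cite{Pre}, so $f=-\log(1-Q_n)$ is convex. For admissible $z$ we have $Q_n\le f\le Q_n/(1-\bar\alpha)$.

Let $z\in[z_n(\kappa u),z_n(u)]$ and $z'=\sqrt{z^2+b}$ for a constant $b$. Both are admissible, so $f(z')/f(z)\le C(1+b)e^{-b/2}\le1/2$ if $b$ is large. By convexity the right derivative satisfies
\[
-f'(z)\ge\frac{f(z)-f(z')}{z'-z}\ge\frac{zf(z)}b .
\]
Thus $-(\log Q_n)'(z)\ge cz$. Integrating gives $z_n(u)^2-z_n(\kappa u)^2\le C\log\kappa$ for every $n$. Now apply Lemma~\ref{naz}.
\end{proof}

\section{Similarity of the joint distributions}\label{sim}

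\begin{proof}[Proof of Theorem~\ref{rel}]
Fix a small $\epsilon$ and take $\delta=\epsilon^4$, $\omega=\epsilon^{-2}$. Consider the real inputs, the Gaussian inputs, or the bootstrap inputs restricted to the set $\G$ of good coordinates defined in Section~\ref{boot}. In each case Lemma~\ref{cell}(b) applies, and $\sum_\iota q_\iota\le C\Lambda$. For the bootstrap this bound follows from \eqref{diag}.

For $y_\iota=\omega(T_\iota+\varsigma)$, the definition of $F$ gives
\[
(1-e^{-1/\epsilon})\one\{\Tm>\epsilon-\varsigma\}\le F(y)\le\one\{\Tm>-\epsilon-\varsigma\}+\sum_\iota\int_\epsilon^\infty\omega e^{-\omega u}\one\{T_\iota+\varsigma>-u\}\,du .
\]
Put $\eta=C\Lambda e^{-1/\epsilon}$. By Lemma~\ref{cell}(b),
\begin{gather*}
\PP(\Tm>\epsilon-\varsigma)-\eta\le\E F(y)\le\PP(\Tm>-\epsilon-\varsigma)+\eta,\\
\PP(\Tm>0)\le\PP(\mathcal R)\le\PP(\Tm>-\epsilon)+\eta .
\end{gather*}
Consequently, in all three cases,
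\begin{equation}\label{between}
\E F_--\eta\le\PP(\mathcal R)\le\E F_++2\eta .
\end{equation}
Lemma~\ref{var} gives $\Lambda\le C\epsilon^{-8}Q(x)$, so $\eta\le C\epsilon Q(x)$. Lemma~\ref{naz} gives
\[
\E^GF_+-\E^GF_-\le\PP^G(-3\epsilon<\Tm\le2\epsilon)+2\eta\le C\epsilon Q(x).
\]
By \eqref{between}, $|\E^GF_\pm-Q(x)|\le C\epsilon Q(x)$. Now \eqref{between} and Lemma~\ref{garreal} yield $|P(x)-Q(x)|\le(C\epsilon+o(1))Q(x)$. Likewise, Lemmas~\ref{garboot} and~\ref{bad} yield
\[
|P^\flat(x)-Q(x)|\le(C\epsilon+o(1))Q(x)+o(N^{-2})
\]
on an event of probability $1-o(1)$ that depends on neither $x$ nor $\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Gaussian approximation result for $B_n$}\label{real}

\begin{lemma}\label{garreal}
For the inputs $Z_i$ we have $\E F_\pm-\E^GF_\pm=o(\Lambda)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lind}. Lemma~\ref{cell}(b) gives $\E_\lambda F_\pm\le C'\Lambda$, so it remains to prove $\mathcal T_\lambda=o(\Lambda)$ uniformly in $\lambda$. The term $m_3$ in \eqref{third} contributes nothing, because $\chi_{www}=0$. Thus
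\begin{equation}\label{T3}
|\mathcal T_\lambda|\le C'\ell^{3/2}\,\E_\lambda\Big[\sum_{\iota,\iota'}\pi_\iota\pi_{\iota'}|\chi_{www'}\mu_{aaa'}|+\sum_{\iota,\iota',\iota''}\pi_\iota\pi_{\iota'}\pi_{\iota''}|\chi_{ww'w''}\mu_{aa'a''}|\Big].
\end{equation}
Call a pair $(\iota,\iota')$ \emph{exceptional} if the supports of $e_w$ and $e_{w'}$ meet and
\[
n,n'\le\ell^4,\qquad\dist(w,w')>\ell^{-1/2},\qquad\max_{a''}|\mu_{aa'a''}|>\ell^{-1/2}.
\]
Suppose that neither $(\iota,\iota')$ nor $(\iota,\iota'')$ is exceptional. Then two supports are disjoint, or some size exceeds $\ell^4$, or $|\mu_{aa'a''}|\le\ell^{-1/2}$, or both distances from $w$ are at most $\ell^{-1/2}$. In every case Lemma~\ref{geo}(c) gives $|\chi_{ww'w''}\mu_{aa'a''}|\le C\ell^{-2}+C(n_-\ell)^{-1/2}$. Since $\sum\pi_\iota=F\le1$, such terms contribute at most $C'(\ell^{-1/2}+\ell/\sqrt{n_-})\Lambda=o(\Lambda)$ to \eqref{T3}. The other terms contribute at most $C'\ell^{3/2}\sum\E_\lambda\pi_\iota\pi_{\iota'}$, where the sum runs over the exceptional pairs with $x_w\le x_{w'}$.

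For such a pair put $\varrho=|\rho_{ww'}R_{aa'}|$. We have $\pi_\iota\pi_{\iota'}\le C'\exp((T_\iota+T_{\iota'})/(1+\varrho))$. The variable $T_\iota+T_{\iota'}$ has mean $-(x_w^2+x_{w'}^2)$ and variance at most $(1+\varrho)(x_w^2+x_{w'}^2)$. Expanding the cumulant generating function of each summand to second order gives
\[
\E_\lambda\pi_\iota\pi_{\iota'}\le C'\exp\Big(-\frac{x_w^2}{1+\varrho}+\frac{C\ell^{3/2}}{\sqrt{n_-}}\Big)\le e^{o(\sqrt\ell)}\,\bar\Phi(x_w)\,(dN)^{-\frac{1-\varrho}{1+\varrho}} .
\]
The last step uses $e^{-x_w^2/2}\le C'\ell^5/(dN)$, which follows from \eqref{Lam}, $n\le\ell^4$ and $\Lambda\le C'$.

For each $w$ there are at most $C\ell^8$ choices of $w'$. By Lemma~\ref{mom}, at most $Cd$ pairs $(a,a')$ have $|R_{aa'}|>1/10$. For these, Lemma~\ref{geo}(a) gives $\frac{1-\varrho}{1+\varrho}\ge\ell^{-1/2}/8$. Again by Lemma~\ref{mom}, at most $C\ell d^{3/2}$ other pairs $(a,a')$ occur, and for them $\frac{1-\varrho}{1+\varrho}\ge9/11$. Since $dN\ge e^\ell$, the exceptional contribution is at most
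\[
e^{o(\sqrt\ell)}\Lambda\big(e^{-\sqrt\ell/8}+d^{1/2}(dN)^{-9/11}\big)=o(\Lambda).\qedhere
\]
\end{proof}

\section{Gaussian approximation result for $B_n^\flat$}\label{boot}

In this section \eqref{c1} holds, and $k$ ranges over $\Is$. Let $\hat R$ be the covariance matrix of $Z_1^\flat$ under $\PP^\flat$. Call a coordinate $a$ \emph{good}, and write $a\in\G$, if
\[
\max_k|Z_{ka}|\le K\log s,\qquad\frac1s\sum_ke^{|Z_{ka}|/K}\le2,\qquad\hat R_{aa}\ge\frac12 .
\]
Markov's and Chebyshev's inequalities give $\PP(a\notin\G)\le C/s$. For good $a$, Jensen's inequality gives $e^{|\bar Z_a|/K}\le2$, so $\E^\flat e^{|Z_{1a}^\flat|/K}\le4$.

Let $D_{aa'}$ be the largest absolute value among the entries $aa$, $aa'$ and $a'a'$ of $\hat R-R$. Put $\nu_{aa'}=d^{-2}+R_{aa'}^2/d$. By Lemma~\ref{mom}, $\sum\nu_{aa'}\le C$.

\begin{lemma}\label{good}
On an event of probability $1-o(1)$ we have $d-|\G|\le d/\sqrt s$ and, for every fixed $A>0$,
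\[
\sum_{a,a'\in\G}\nu_{aa'}\big(e^{A\ell D_{aa'}}-1\big)=o(1).
\]
In particular,
\begin{equation}\label{diag}
d^{-1}\sum_{a\in\G}e^{5\ell D_{aa}}\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. Put $\tilde Z_{ka}=Z_{ka}\one\{|Z_{ka}|\le K\log s\}$. Let $U_a$ and $U_{aa'}$ be the averages of $\tilde Z_{ka}$ and $\tilde Z_{ka}\tilde Z_{ka'}$, centered at their expectations. Truncation changes the first two moments by at most $C/s$. So for good $a,a'$,
\[
|\hat R_{aa'}-R_{aa'}|\le|U_{aa'}|+K|U_a|+C/s .
\]
The averaged variables have bounded variance and are $O(\log^2s)=o(\sqrt s)$. Hence $\E e^{\pm\sqrt sU}\le(1+C/s)^s$ for either average $U$. By H\"older's inequality, $\mathcal D=\sum_{a,a'\in\G}\nu_{aa'}e^{c\sqrt sD_{aa'}}$ has bounded mean. So $\mathcal D\le(\sqrt s/\ell)^{1/2}$ with probability $1-o(1)$. By convexity, the sum in the statement is at most $A\ell\mathcal D/(c\sqrt s)=o(1)$.
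\end{proof}

\begin{lemma}\label{garboot}
Let $F_\pm^\G$ be $F_\pm$ computed from the good coordinates only. On the event of Lemma~\ref{good}, $\E^\flat F_\pm^\G-\E^GF_\pm=o(\Lambda)$.
\end{lemma}

\begin{proof}
The bootstrap inputs are symmetric, so $\mathcal T_\lambda=0$ in Lemma~\ref{lind}. By Lemma~\ref{cell}(b) and \eqref{diag}, $\E_\lambda F_\pm^\G\le C'\Lambda$. We may therefore pass to $\mathcal N(0,\hat R)$ inputs at a cost of $o(\Lambda)$.

Now let $\E_\lambda$ refer to Gaussian inputs with covariance $(1-\lambda)R+\lambda\hat R$. For smooth $f$ with bounded derivatives, Gaussian interpolation gives
\[
\Big|\frac{d}{d\lambda}\E_\lambda f(\omega T)\Big|\le C'\sum_{\iota,\iota'}\ell D_{aa'}\,\E_\lambda|\partial_\iota\partial_{\iota'}f(\omega T)| .
\]
Apply this to $\psi(\omega T_\iota)$ and to $\psi(\omega T_\iota)\psi(\omega T_{\iota'})$. Since $|\psi'|,|\psi''|\le\psi$, Gronwall's inequality and Lemma~\ref{var} give
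\[
\E_\lambda V_a\le C'\Lambda\nu_{aa}e^{C'\ell D_{aa}},\qquad\E_\lambda V_aV_{a'}\le C'\Lambda\nu_{aa'}e^{C'\ell D_{aa'}} .
\]
Next apply it to $F_\pm^\G$, using $|\partial_\iota\partial_{\iota'}F|\le\pi_\iota\one\{\iota=\iota'\}+2\pi_\iota\pi_{\iota'}$. By Lemma~\ref{good},
\[
|\E_1F_\pm^\G-\E_0F_\pm^\G|\le C'\Lambda\sum_{a,a'\in\G}\nu_{aa'}\,\ell D_{aa'}e^{C'\ell D_{aa'}}=o(\Lambda).
\]
Finally, $0\le F_\pm-F_\pm^\G\le C'\sum_{a\notin\G}V_a$, and the right side has $\E^G$-mean at most $C'\Lambda/\sqrt s$.
\end{proof}

The next lemma is the only place where \eqref{c2} is needed.

\begin{lemma}\label{bad}
Let \eqref{c2} hold. With probability $1-o(1)$, simultaneously for all admissible $x$ and all $\delta$ as above,
\[
\PP^\flat(T_\iota^*>0\text{ for some $\iota$ with }a\notin\G)=o(\Lambda)+o(N^{-2}).
\]
\end{lemma}

\begin{proof}
Put $\theta_*=20\sqrt{\ell/n_-}$. Let $z_*=2K\log s$ if $p\ge N$, and $z_*=2K\log\max\{p,s\}$ if $p<N$. We claim that
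\begin{equation}\label{key}
(\ell/s)\,z_*e^{2\theta_*z_*}\to0 .
\end{equation}
If $z_*=2K\log s$, this follows from $\ell\le\sqrt s$ and $\theta_*\to0$. Otherwise $z_*=2Km=o(\Gamma)$, and the left side is $o(1)\,r^{-1}\log(1+r)\,(1+r)^{o(1)}=o(1)$.

Put $Z'_{ka}=Z_{ka}\one\{|Z_{ka}|\le z_*\}$ and $O_a=\sum_k|Z_{ka}-Z'_{ka}|$. Split
\begin{equation}\label{split}
Z_{ia}^\flat=\varepsilon_i(Z'_{I_ia}-\bar Z_a)+\varepsilon_i(Z_{I_ia}-Z'_{I_ia}).
\end{equation}
We have $\E e^{O_a/K}\le(1+2e^{-z_*/K})^s\le C$. By union bounds and Bernstein's inequality, with probability $1-o(1)$ we have $\max_aO_a\le3K\ell$ and $\|\bar Z\|_\infty\le1$, and in the case $p<N$ all the $O_a$ vanish. Assume these properties.

\emph{Large values.} Let $p\ge N$. The second term of \eqref{split} contributes $\sum_k\xi_{wk}(Z_{ka}-Z'_{ka})$ to $M_{wa}$, where $\xi_{wk}=\sum_ie_{wi}\varepsilon_i\one\{I_i=k\}$. The summands of $\xi_{wk}$ are independent, centered and bounded by $n_-^{-1/2}$, and their total variance is $1/s$. Bennett's inequality gives
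\[
\PP^\flat(|\xi_{wk}|>u)\le2\exp\Big(-\frac{u\sqrt{n_-}}2\log\Big(1+\frac{us}{\sqrt{n_-}}\Big)\Big).
\]
For $u=1/(12K\sqrt\ell)$ this is at most $2e^{-c\Gamma}$. There are at most $N^3$ pairs $(w,k)$, and $\log N=o(\Gamma)$. So, outside an event of $\PP^\flat$-probability $o(N^{-2})$, the second term changes each $T_\iota^*$ by at most $O_a/(4K)$. For $p<N$ the same conclusion is trivial.

\emph{Truncated values.} Put
\[
\phi(z)=z^2+\theta_*^2(|z|+1)^4e^{\theta_*(|z|+1)},\qquad v_a=\frac1\ell+\max\Big\{1,\frac1s\sum_k\phi(Z'_{ka})\Big\}.
\]
We have $\cosh z\le1+\frac12(z^2+z^4e^{|z|})$ and $\frac1s\sum_k(Z'_{ka}-\bar Z_a)^2\le\frac1s\sum_kZ_{ka}'^2+(O_a/s)^2$, where $(O_a/s)^2\le1/\ell$. Hence the first term of \eqref{split} satisfies the hypothesis of Lemma~\ref{cell}(a) with $v=v_a$. The probability in the statement is therefore at most $C\Lambda\Theta+o(N^{-2})$, where
\[
\Theta=\frac{\sqrt\ell}d\sum_{a\notin\G}\exp\Big(\frac{O_a}{4K}+5\ell(v_a-1)\Big)
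\]
depends on neither $x$ nor $\delta$.

It remains to show that $\E\Theta\to0$. Put $b=20\ell/s$. Since $\phi(z)\le C(|z|+1)^2e^{2\theta_*|z|}$, \eqref{key} gives $b\phi(Z'_{ka})\le o(1)(|Z_{ka}|+1)$. Using $e^u\le1+u+u^2e^u$ for $u\ge0$, we obtain
\[
\E e^{b\phi(Z'_{ka})}\le1+b(1+C\theta_*^2)+Cb^2 .
\]
By independence, $\E e^{20\ell(v_a-1)}\le C+C\exp(C\ell^2/n_-+C\ell^2/s)\le C$. H\"older's inequality with exponents $4,4,2$ and $\PP(a\notin\G)\le C/s$ now give $\E\Theta\le C\sqrt{\ell/s}\to0$.
\end{proof}

\section{General Gaussian approximation result}

\begin{lemma}\label{lind}
Let $Y$ be a vector, indexed by all or some of the coordinates, with regular components satisfying $\E e^{|Y_a|/K}\le4$. Under $\E_\lambda$ let each input be a copy of $Y$ with probability $\lambda$, and a centered Gaussian vector with the same covariance otherwise. These inputs have regular components, and
\[
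\Big|\frac d{d\lambda}\E_\lambda F_\pm\Big|\le C'\frac{\ell^2}{n_-}\E_\lambda F_\pm+|\mathcal T_\lambda|,\qquad
\mathcal T_\lambda=\sum_i\E_\lambda\nabla^3F(y)[v_i,v_i,v_i].
\]
Here $y_\iota=\omega(T_\iota+\varsigma)$ and $v_{i\iota}=\pm\omega x_we_{wi}Y_a$, with $Y$ independent of $y$. Writing $m_j=\sum_\iota\pi_\iota v_\iota^j$, we have
\begin{equation}\label{third}
\nabla^3F[v,v,v]=\pi_0(m_3-6m_1m_2+6m_1^3).
\end{equation}
\end{lemma}

\begin{proof}
Regularity of the Gaussian components follows from $\Var Y_a\le8K^2$. With $\pi=\pi(y)$,
\begin{equation}\label{shift}
1-F(y+v)=\frac{\pi_0}{\pi_0+\sum\pi_{\iota'}e^{v_{\iota'}}},\qquad
\pi_\iota(y+v)=\frac{\pi_\iota e^{v_\iota}}{\pi_0+\sum\pi_{\iota'}e^{v_{\iota'}}} .
\end{equation}
Differentiating the first identity gives \eqref{third}. Together with H\"older's inequality it also gives
\[
|\nabla^4F(y)[v,v,v,v']|\le C\sum_\iota\pi_\iota(y)(v_\iota^4+v_\iota'^4).
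\]

Let $y^{(i)}$ be $y$ with the $i$-th input deleted. Let $v$ be an independent contribution of that input, under any of the laws considered. Its coordinates are centered and have sub-exponential norm at most $C'\sqrt\ell\,|e_{wi}|=o(1)$. For $0\le u\le1$, \eqref{shift} and Jensen's inequality give
\[
\pi_\iota(y^{(i)}+uv)\le\pi_\iota(y^{(i)})\exp\Big(|v_\iota|+\sum_{\iota'}\pi_{\iota'}(y^{(i)})|v_{\iota'}|\Big),\qquad
\E_v\,\pi_\iota(y^{(i)}+v)\ge\tfrac12\pi_\iota(y^{(i)}).
\]
Given $y^{(i)}$, the exponential factor has a bounded second moment.

The derivative in $\lambda$ equals $\sum_i\E_\lambda[F(y^{(i)}+v_i)-F(y^{(i)}+v_i^G)]$, where $v_i^G$ is the Gaussian analogue of $v_i$. Expand both terms to third order at $y^{(i)}$. Only $\frac16\E_\lambda\nabla^3F(y^{(i)})[v_i,v_i,v_i]$ and the remainders survive. Then move the argument of $\nabla^3F$ from $y^{(i)}$ to $y$. By the two preceding displays and the Cauchy--Schwarz inequality, all the errors sum to at most
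\[
C'\sum_\iota\E_\lambda\pi_\iota(y)\sum_i\ell^2e_{wi}^4\le C'\frac{\ell^2}{n_-}\E_\lambda F_\pm .\qedhere
\]
\end{proof}

\begin{lemma}\label{cell}
Fix $\iota=(w,a,\pm)$, write $x=x_w$, and let $Y=Y_{1a}$ be centered. Let $u\ge0$.
\begin{itemize}
\item[(a)] If $v\ge1$ and $\log\E e^{\beta Y}\le v\beta^2/2$ for $|\beta|\le20\sqrt{\ell/n_-}$, then
\[
\PP(T_\iota^*>-u)\le C\exp\big(u-x^2/2+5\ell(v-1)\big).
\]
\item[(b)] If $Y$ is regular and $q_\iota=\bar\Phi(x)\exp(x^2(\Var Y-1)/2)$, then
\[
\PP(T_\iota^*>-u)\le Cq_\iota e^u,\qquad\PP(T_\iota^*>0,\ T_\iota\le-\epsilon)\le Cq_\iota e^{-\epsilon/\sqrt\delta},\qquad\E\psi(\omega T_\iota)\le Cq_\iota .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may take the plus sign. We may also assume $u\le x^2$, since otherwise the bounds involving $u$ are trivial. Extend the inputs to all $i\in\mathbb Z$. Put $h=h_n\le n/12$ and $\theta=x/\sqrt{2n}$, so that $h\theta^2\le\delta/2$. Let $\Xi$ be the largest absolute value of a sum of the $Y_{ia}$ over an interval $[b,b+j)$ or $[b-j,b)$, where $b\in\{t-n,t,t+n\}$ and $j\le3h$. Put $\zeta=4\theta\Xi+\delta$. Let $T^\circ$ be $T_\iota$ with the inputs in all these intervals deleted. It is independent of $\zeta$ and has $n-6h$ summands of each sign.

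Within the cell, each of the three endpoints moves by at most $3h$, so the unnormalized sum changes by at most $4\Xi$. Also $\sqrt{n'/n}\ge1-\delta/x^2$ and $|T_\iota-T^\circ|\le4\theta\Xi$. Therefore
\begin{equation}\label{impl}
T_\iota^*>-u\ \Longrightarrow\ T_\iota+\zeta>-u\ \Longrightarrow\ T^\circ>-u-2\zeta .
\end{equation}
Suppose $\log\E e^{\beta Y}\le v\beta^2/2$ for $|\beta|\le4\gamma\theta$. Doob's $L^2$ inequality, applied to the exponentials of the six partial sum processes and their negatives, gives
\begin{equation}\label{doob}
\E e^{\gamma\zeta}\le48\exp(\gamma\delta+12v\gamma^2\delta).
\end{equation}
In case (a), $\E e^{T^\circ}\le e^{-x^2+vx^2/2}$. The claim follows from \eqref{impl}, Markov's inequality and \eqref{doob} with $\gamma=2$.

In case (b), the odd cumulants cancel in $\E e^{\theta Y}\E e^{-\theta Y}$. Hence
\[
\E e^{T^\circ}\le\exp(-x^2+x^2\Var Y/2+Cx^4/n)\le Cxq_\iota .
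\]
Tilt the law by the density $e^{T^\circ}/\E e^{T^\circ}$. The inputs stay independent, with variances at least $1/4$ and bounded third absolute moments. By the Berry--Esseen theorem, $T^\circ$ then falls in any unit interval with probability at most $C/x$. Undoing the tilt, for every real $b$ we get
\[
\PP(T^\circ>-b)\le\E e^{T^\circ}\sum_{j\ge0}e^{b-j}\,C/x\le Cq_\iota e^b .
\]
Since $\theta\to0$, \eqref{doob} holds with $v=C$ and $\gamma=3/\sqrt\delta$, so $\E e^{3\zeta/\sqrt\delta}\le C$. Conditioning on $\zeta$ in \eqref{impl} proves the first bound. The event in the second bound also forces $\zeta>\epsilon$, so its probability is at most $Cq_\iota\E e^{2\zeta}\one\{\zeta>\epsilon\}\le Cq_\iota e^{-\epsilon/\sqrt\delta}$. Finally, $\E\psi(\omega T_\iota)=\PP(T_\iota>\xi/\omega)$ for an independent standard logistic variable $\xi$. Since $\E e^{|\xi|/2}<\infty$, the third bound follows from the first.
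\end{proof}

\section{Dependence bounds and Gaussian comparison}

\begin{lemma}\label{mom}
$\sum_{a,a'}R_{aa'}^2\le Cd$ and $\sum_{a,a',a''}\mu_{aa'a''}^2\le Cd^{3/2}$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. Put $W=XX^T-\Sigma$, $W'=X'X'^T-\Sigma$ and $U=(X^TX')^2$. For $k=2,3$,
\[
\sum_{a_1,\dots,a_k}(\E W_{a_1}\cdots W_{a_k})^2=\E\langle W,W'\rangle^k,\qquad
\langle W,W'\rangle=U-\E[U|X]-\E[U|X']+\E U .
\]
So the sum is at most $4^k\E U^k$. Assumption~\ref{ass}, applied conditionally on $X'$, gives $\E U^k\le C\E\|X'\|_2^{2k}\le Cp^k$. Standardization costs a factor of at most $\sigma_0^{-2k}$.
\end{proof}

\begin{lemma}\label{geo}
For any windows the following hold.
\begin{itemize}
\item[(a)] $\rho_{ww'}^2\le\min\{n/n',n'/n\}$ and $1-|\rho_{ww'}|\ge\frac14\min\{1,\dist(w,w')\}$.
\item[(b)] If $\rho_{ww'}\ne0$, then $t'$ is within $2n'$ of one of $t-n$, $t$, $t+n$.
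\item[(c)] $|\chi_{ww'w''}|\le\max\{n,n',n''\}^{-1/2}$. If $\dist(w,w')$ and $\dist(w,w'')$ are at most $b\le1/2$, then $|\chi_{ww'w''}|\le Cb/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By symmetry and time reversal assume $n\le n'$ and $t\le t'$. The product $e_{wi}e_{w'i}$ is nonnegative on $[t-n,t)$ and nonpositive on $[t,\min\{t',t+n\})$. Hence
\[
|\rho_{ww'}|\le\sqrt{n/n'}\,\big(1-\tfrac12\min\{1,(t'-t)/n\}\big),
\]
which gives both claims.

(b) If $n'>n$, the supports must meet. If $n'\le n$, then $e_w$ cannot be constant on the support of $e_{w'}$, because $\sum_ie_{w'i}=0$.

(c) The first bound is the Cauchy--Schwarz inequality. For the second, $\chi_{www}=0$, and the sign patterns of $e_{w'}$ and $e_{w''}$ differ from that of $e_w$ in at most $Cbn$ places.
\end{proof}

\begin{lemma}\label{var}
For $\mathcal N(0,R)$ inputs and admissible $x$,
\[
\E V_a\le C\Lambda/d,\qquad\Cov(V_a,V_{a'})\le C\delta^{-2}R_{aa'}^2\Lambda/d,\qquad\Lambda\le C\delta^{-2}Q(x).
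\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{cell}(b). We prove the second also for $\omega=\infty$, reading $\psi(\omega T)$ as $\one\{T>0\}$. The variable $V_a$ is an even function of the standard Gaussian vector $(Y_{ia})_{i\le N}$, and this function does not depend on $a$. Its Hermite expansion has only even degrees. By Mehler's formula, $\Cov(V_a,V_{a'})\le R_{aa'}^2\Var V_a$.

To bound the variance, take $\iota,\iota'$ with $a=a'$ and $x:=x_w\le x':=x_{w'}$. Put $\rho=|\rho_{ww'}|$ and $v=(x^2+x'^2)/2$. For standard normal $G,G'$ with correlation $\pm\rho$, differentiation in the correlation gives the normal comparison bound \cite[Section~4.2]{LLR}
\[
|\Cov(\one\{G>z\},\one\{G'>z'\})|\le\int_0^\rho(1-u)^{-1/2}\exp\Big(-\frac{z^2+z'^2}{2(1+u)}\Big)du .
\]
Average this over $z=x+\xi/(\omega x)$ and $z'=x'+\xi'/(\omega x')$, with independent standard logistic $\xi,\xi'$. We have $z^2\ge x^2-|\xi|$, $z'^2\ge x'^2-|\xi'|$ and $\frac1{1+u}\ge\frac12+\frac{1-u}4$. Hence
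\begin{align*}
|\Cov(\psi(\omega T_\iota),\psi(\omega T_{\iota'}))|&\le Ce^{-v/2}\int_0^\rho(1-u)^{-1/2}e^{-v(1-u)/4}du\le C\rho\,v^{-1/2}e^{-v/2}e^{-v(1-\rho)/8}\\
&\le C\bar\Phi(x)\,e^{-(x'^2-x^2)/4}\,\rho\,e^{-x^2\min\{1,\dist(w,w')\}/32}.
\end{align*}
The second inequality is checked separately for $\rho\le1/2$ and $\rho>1/2$. The third uses Lemma~\ref{geo}(a).

Fix $w$ and an integer $j\ge0$, and consider the net points $w'$ with $j\le x'^2-x^2<j+1$. Among those with $n'\in[k,4k]$, both the distinct sizes and the central points of each size are at least $c\delta k/((j+1)x^2)$ apart. We distinguish two cases.
\begin{itemize}
\item If $\dist(w,w')\le1/2$, then $n'\in[n/2,2n]$. For each integer $i\ge1$, at most $C\delta^{-2}(j+1)^2i^2$ such points have $\dist(w,w')\le i/x^2$.
\item If $\dist(w,w')>1/2$, group the points according to $2^i\le n'/n<2^{i+1}$, $i\in\mathbb Z$. By Lemma~\ref{geo}(a,b), each group has at most $C\delta^{-2}(j+1)^2x^4$ points with $\rho\ne0$, and there $\rho\le C2^{-|i|/2}$.
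\end{itemize}
In both cases the sum of $\rho\,e^{-x^2\min\{1,\dist(w,w')\}/32}$ is at most $C\delta^{-2}(j+1)^2$. Summing over $j$ and $w$ gives $\Var V_a\le C\delta^{-2}\Lambda/d$.

Finally let $\omega=\infty$. The count $\sum_aV_a$ has mean $2\Lambda$, and by Lemma~\ref{mom} its variance is at most $C\delta^{-2}\Lambda$. The second moment inequality gives $Q(x)\ge\Lambda/(\Lambda+C\delta^{-2})$. Since $Q(x)\le\bar\alpha<1$, the third bound follows.
\end{proof}

\begin{lemma}\label{naz}
Let $G_j$ be finitely many jointly Gaussian standard normal variables. If $x_0/2\le z_j\le z_j'$ and $z_j'^2-z_j^2\le b$ for all $j$, then
\[
\PP(\exists j:G_j>z_j)\le e^{Cb}\,\PP(\exists j:G_j>z_j').
\]
\end{lemma}

\begin{proof}
Write $G_j=g^Tv_j$ with $g$ standard Gaussian and $v_j$ unit vectors. Among equal $v_j$ keep only one, with the least $z_j$. For $0\le u\le b$ put $z_j(u)=\sqrt{z_j^2+u}$. Let $f(u)$ be the Gaussian measure of the complement of the polyhedron $\{g:g^Tv_j\le z_j(u)\ \forall j\}$, and let $S_j(u)$ be the Gaussian surface measure of its $j$-th facet. Then $-f'(u)=\sum_jS_j(u)/(2z_j(u))$ for almost every $u$.

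The outward normal prisms over the relative interiors of the facets are disjoint and lie outside the polyhedron. The $j$-th prism has measure
\[
S_j(u)\int_0^\infty e^{-z_j(u)y-y^2/2}\,dy\ge cS_j(u)/z_j(u).
\]
Thus $-f'\le Cf$, and $f(0)\le e^{Cb}f(b)\le e^{Cb}\,\PP(\exists j:G_j>z_j')$.
\end{proof}

\end{document}
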